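# Sign Constraints and DC Regularizers Are Not Free: A Tight $\varepsilon^{-3}$ Stochastic Oracle Bound for Quadratic Losses on the Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many stochastic gradients are needed to find an $\varepsilon$-KKT point of a quadratic loss on the unit sphere, under sign constraints or a difference-of-convex (DC) regularizer. The MoSSP-R method of Li, Cui and Wang uses $\mathcal O(\varepsilon^{-3})$ of them. The known lower bound of this order needs a highly nonlinear loss on an unbounded domain, which leaves room for improvement on the structured models that motivate the method. We rule out such an improvement when each oracle call multiplies a batch of vectors by a freshly sampled symmetric matrix, of arbitrary rank and variance $\sigma^2$.

In dimension $d$ polynomial in $1/\varepsilon$, every randomized algorithm needs $\Omega(\sigma^2\varepsilon^{-3})$ calls for nonnegative canonical correlation analysis, with no regularizer or with a standard sparsity regularizer of weight at most $1/(4\sqrt d)$. The same bound holds for a quadratic loss on the sphere with one fixed DC regularizer. The algorithm has full knowledge of the constraints and the regularizer, and both bounds are tight for $\sigma^2\ge\varepsilon$. Without the signs and the regularizer, $\mathcal O((1+\sigma^2)\varepsilon^{-2})$ calls suffice in every dimension.

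## 1. Introduction

Our subject is the oracle complexity of the problem

$$
\min_x\ \mathbb E_\xi[\mathbf f(x,\xi)]+h(x)-g(x)\quad\text{s.t.}\quad c(x)=0, \tag{P}
$$

where $h$ and $g$ are convex, $c$ is smooth, and the loss is accessed through stochastic gradients. Inequality constraints may also be present. Li, Cui and Wang (2026) showed that their recursive-momentum penalty method, MoSSP-R, reaches a stochastic $\varepsilon$-KKT point with $\mathcal O(\varepsilon^{-3})$ oracle calls. They assume mean-squared smoothness, a constraint qualification and a nearly feasible start. The rate equals the unconstrained lower bound of Arjevani et al. (2023), so for general losses neither the constraints nor the regularizer affects the exponent.

That comparison says little about the usual instances of (P). The hard function of Arjevani et al. is a long chain of nonlinear gates, and its stationary points lie at distance $\Omega(\varepsilon^{-1/2})$ from the start. In applications the loss is often quadratic and the feasible set has radius one. We show that $\varepsilon^{-3}$ remains optimal there, and that the sign constraints or the regularizer are then the cause.

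### 1.1 Motivating Examples

In both examples $A=\mathbb E[A_\xi]$ is an unknown symmetric $d\times d$ matrix. Everything else is known.

**Nonnegative sparse CCA** (Witten et al., 2009). This canonical correlation model is one of the two examples with which Li et al. motivate (P):

$$
\min_{u,v\in\mathbb R^d}\ -u^\top Av+\lambda(\|u\|_1+\|v\|_1)-g(u,v)
\quad\text{s.t.}\quad \|u\|^2=\|v\|^2=1,\quad u,v\ge0. \tag{C}
$$

Suitable choices of $g$ give the capped $\ell_1$, truncated $\ell_1$ and $\ell_{1-2}$ penalties. Requiring $A$ to be symmetric only strengthens a lower bound.

**DC-regularized PCA.** With a single equality constraint, the simplest quadratic instance of (P) is

$$
\min_{x\in\mathbb R^d}\ -\tfrac12x^\top Ax+h(x)-g(x)\quad\text{s.t.}\quad\|x\|^2=1. \tag{S}
$$

### 1.2 Related Work

Rates of order $\varepsilon^{-3}$ are known for unconstrained problems (Cutkosky and Orabona, 2019, up to logarithms), for nonconvex regularizers (Xu et al., 2019) and for nonconvex constraints (Shi et al., 2025; Li et al., 2026). The matching bound of Arjevani et al. (2023) combines the chain of Carmon et al. (2020) with an oracle that only rarely reveals the next link. We borrow this rare-event oracle. Their way of hiding the chain, by nonlinear gates and a random rotation, is unavailable here. A quadratic has no gates, and a known orthant cannot be rotated in secret.

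The closest result for quadratic losses is due to Hamaguchi et al. (2026). They prove that deterministic algorithms need $\Omega(\varepsilon^{-2})$ exact gradients over a known polytope. Their resisting oracle does not address noise or randomized algorithms. Simchowitz et al. (2018) do treat randomized matrix–vector algorithms, by hiding a spike in a Gaussian matrix, and we use that idea. Their target is the leading eigenspace, whereas we must make every approximate KKT point hard to find.

Our proof draws on several other ideas. Weak sparse nonnegative spikes resist message passing (Deshpande and Montanari, 2015; see also Montanari and Richard, 2016). Celentano et al. (2020) showed that message passing is optimal among first-order methods with a bounded number of steps. We handle adaptive queries by a description-length argument in the spirit of Dwork et al. (2015). The effect of the Gaussian matrix on KKT points is computed by a cavity argument, an idea that goes back to Thouless et al. (1977).

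Our contributions are the following; Table 1 compares them with earlier bounds.

- ▶ **Optimality on the motivating example.** Problem (C) requires $\Omega(\sigma^2\varepsilon^{-3})$ calls in polynomial dimension. This holds for each weight $0\le\lambda\le1/(4\sqrt d)$ and each concave part with subgradients of norm at most $\varepsilon$, which covers the standard penalties (Theorem 3.1).
- ▶ **A DC regularizer that raises the exponent.** The same bound holds for (S) with an explicit Lipschitz regularizer that does not depend on $\varepsilon$, $\sigma$ or $A$ (Theorem 3.2).
- ▶ **Matching and separating upper bounds.** Both lower bounds are attained when $\sigma^2\ge\varepsilon$ (Proposition 3.1). Without signs and regularizer, the complexity drops to $\mathcal O((1+\sigma^2)\varepsilon^{-2})$ (Theorem 3.3).

**Table 1.** Oracle complexity with the noise level and other problem constants fixed.

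| Result | Loss | Constraints and regularizer | Oracle | Algorithms excluded | Bound |
|---|---|---|---|---|---|
| Li et al. (2026) | general | nonconvex, DC | stochastic | – | $\mathcal O(\varepsilon^{-3})$ |
| Arjevani et al. (2023) | general | none | stochastic | randomized | $\Omega(\varepsilon^{-3})$ |
| Hamaguchi et al. (2026) | quadratic | known polytope | exact | deterministic | $\Omega(\varepsilon^{-2})$ |
| **Theorem 3.1** | bilinear | spheres, signs | stochastic | randomized | $\Omega(\varepsilon^{-3})$ |
| **Theorem 3.2** | quadratic | sphere, fixed DC | stochastic | randomized | $\Omega(\varepsilon^{-3})$ |
| **Theorem 3.3** | quadratic | sphere only | stochastic | – | $\mathcal O(\varepsilon^{-2})$ |

## 2. Preliminaries

**Notations.** The symbol $\|\cdot\|$ stands for the Euclidean or the operator norm. Inequalities and minima of vectors are entrywise, $x_+=\max\{x,0\}$ and $x_-=(-x)_+$. For $x\ge0$, the normal cone of the orthant is
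$$\mathcal N(x)=\{w\le0:\langle w,x\rangle=0\}.$$
For vectors, $a=b+\mathcal O(\delta)$ means $\|a-b\|=\mathcal O(\delta)$. All hidden constants are numerical. An $n\times n$ GOE matrix is symmetric, with independent $N(0,1/n)$ entries above the diagonal and $N(0,2/n)$ entries on it.

### 2.1 Approximate Solutions

We use the two-point criticality measure of Li et al.

**Definition 2.1.** A point $x$ is an *$\varepsilon$-KKT point of* (S) if there are $y$, $\nu\in\mathbb R$, $s_h\in\partial h(x)$ and $s_g\in\partial g(y)$ such that

$$
\|-Ax+\nu x+s_h-s_g\|,\qquad \|x-y\|,\qquad \big|\|x\|^2-1\big|
$$

are at most $\varepsilon$. A point $x=(u,v)$ is an *$\varepsilon$-KKT point of* (C) if, with $h=\lambda\|\cdot\|_1$, there are $y,s_h,s_g$ as above, $\nu_1,\nu_2\in\mathbb R$ and $\eta\ge0$ such that

$$
\|(-Av+\nu_1u,\,-Au+\nu_2v)+s_h-s_g-\eta\|,\quad \|x-y\|,\quad \big|\|u\|^2-1\big|,\quad \big|\|v\|^2-1\big|,\quad \|\min\{x,\eta\}\|
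$$

are at most $\varepsilon$.

The last residual measures both sign violation and complementarity. For the quadratic-penalty multiplier $\eta=\rho x_-$, it equals $\|x_-\|$.

A *stochastic* $\varepsilon$-KKT point is a random point whose residuals have second moments at most $\varepsilon^2$. By Markov's inequality it is a $5\varepsilon$-KKT point with probability at least $4/5$, so our lower bounds cover that notion too.

### 2.2 Main Assumptions

**Assumption 2.1.** The random matrix $A_\xi$ is symmetric, its mean satisfies $\|A\|\le1$, and $\mathbb E\|(A_\xi-A)x\|^2\le\sigma^2\|x\|^2$ for all $x$.

This gives mean-squared smoothness, and bounded variance on the feasible set.

In one *oracle call*, the algorithm submits at most $q$ vectors. The oracle draws a fresh independent $\xi$ and returns their products with $A_\xi$. The queries and the output are arbitrary measurable functions of earlier answers and of a random seed, and they need not be feasible. This is the multi-point gradient protocol of Arjevani et al. It includes MoSSP-R, with $q=2$ on (S) and $q=4$ on (C).

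## 3. Oracle Complexity of Quadratic Losses

### 3.1 The Hard Instance

Let $\gamma>0$ be small, and set

$$
T=\Big\lfloor\frac1{200\gamma}\Big\rfloor,\quad \pi=\gamma^7,\quad \chi=\sqrt{1-100\gamma^2},\quad \theta_0=\frac1{40},\quad \theta_j=\frac1{20}+10\gamma j\le\frac1{10}\quad(1\le j\le T).
$$

We index $\mathbb R^{n+1}$ by $\{0\}\cup[n]$ and extend objects defined on $[n]$ by zero. Let $\iota=n^{-1/2}\mathbf 1_{[n]}$.

Give the coordinates $i\in[n]$ independent labels $\ell_i\in\{0,\dots,T\}$, with $\mathbb P(\ell_i=j)=\pi$ for each $j\ge1$. For $j\ge1$ put
$$S_j=\{i:\ell_i=j\},\qquad \varphi_j=(\pi n)^{-1/2}\mathbf 1_{S_j}.$$
Let $W_0,W_1$ be GOE matrices on $[n]$, independent of each other and of the labels. For a numerical constant $K\ge1$ fixed in Appendix A.2, define

$$
\begin{aligned}
B_0&=W_0+\chi^{-1}\sum_{j=1}^T\theta_j\varphi_j\varphi_j^\top,\qquad
B_1=W_1+\frac1{10}\sum_{j=1}^{T-1}(\varphi_j\varphi_{j+1}^\top+\varphi_{j+1}\varphi_j^\top),\\
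H&=\theta_0e_0e_0^\top+\gamma\big(e_0(\iota+\varphi_1)^\top+(\iota+\varphi_1)e_0^\top\big)-K\iota\iota^\top .
\end{aligned}
$$

These matrices are drawn once. Each call then draws $\xi\sim\mathrm{Bernoulli}(p)$ and uses

$$
B_\xi=H+\chi B_0+\frac{\xi}{p}\,10\gamma B_1,\qquad B=\mathbb E_\xi[B_\xi]. \tag{3.1}
$$

The vectors $e_0,\varphi_1,\dots,\varphi_T$ form a ladder with increasing levels $\theta_j$ and weak links of size $\gamma$. In physics this is called a Wannier–Stark ladder. It has an eigenvector near every rung, but only the top one is nonnegative.

The Gaussian matrices hide the rungs. The terms involving $\iota$ remove the extra KKT points that the Gaussian matrices would otherwise create. The links between hidden rungs are visible only when $\xi=1$.

### 3.2 Lower Bounds

Put $L=K+4$. Below, $o(1)$ refers to $\gamma\to0$, uniformly in the other parameters. The first lemma locates all approximate KKT points.

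**Lemma 3.1.** There is a numerical constant $c_0>0$ such that, for $n\ge\gamma^{-30}$, the following holds with probability $1-o(1)$. We have $\|B\|\le L$, $\|B_1\|\le4$ and $\|\varphi_T\|\le2$. Moreover, if a unit vector $\bar x\ge0$ satisfies

$$
\operatorname{dist}\big(B\bar x+\beta e_0-\Lambda\iota-\nu\bar x,\ \mathcal N(\bar x)\big)\le c_0\gamma \tag{3.2}
$$

for some $\nu\in\mathbb R$, $\beta\in[0,10^{-3}]$ and $\Lambda\in[0,2L]$, then $\langle\varphi_T,\bar x\rangle\ge0.9$.

The second lemma shows that the ladder must be climbed one rung at a time.

**Lemma 3.2.** Let $q\ge2$, $1\le N\le T/(20p)$ and $n\ge(qN/\gamma)^{30}$. Suppose an algorithm makes $N$ calls to $B_\xi$ and outputs at most $q$ vectors. With probability at least $0.9-o(1)$ over the instance, the oracle and the seed, every output $v$ satisfies $|\langle\varphi_T,v\rangle|\le4\sqrt\pi\,\|v\|$.

We now state the main results. All proofs are in the appendices. In both theorems $c,C,\varepsilon_0>0$ are numerical constants, and

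$$
0<\varepsilon\le\varepsilon_0,\qquad \sigma\ge0,\qquad d\ge\big(q(1+\sigma)/\varepsilon\big)^{C}. \tag{3.3}
$$

**Theorem 3.1 (nonnegative sparse CCA).** Assume (3.3). Let $0\le\lambda\le1/(4\sqrt d)$, and let $g$ be a finite convex function whose subgradients on the ball of radius $2$ have norm at most $\varepsilon$. For every algorithm making at most

$$
c\,(\varepsilon^{-1}+\sigma^2\varepsilon^{-3})
$$

calls, there is an oracle satisfying Assumption 2.1 on which the output is an $\varepsilon$-KKT point of (C) with probability at most $1/5$.

*Remark 3.1.* The scale $\lambda=\mathcal O(d^{-1/2})$ is the one at which $\lambda\|\cdot\|_1$ has a bounded Lipschitz constant, as Li et al. assume. On the ball of radius $2$, the subgradients of $g$ have norm at most:

- $2\lambda/\vartheta$ for capped $\ell_1$ with cap $\vartheta$;
- $\lambda\sqrt{2s}$ for truncated $\ell_1$ with $s$ unpenalized entries per block;
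- $\lambda\sqrt2$ for $\ell_{1-2}$.

For fixed $\vartheta$ and $s$, all three are therefore covered in polynomial dimension. So is the case $\lambda=0$, $g=0$. In this theorem the hardness comes from the sign constraints.

**Theorem 3.2 (one equality constraint and a fixed DC regularizer).** Assume (3.3) with $d$ even. For a suitable numerical constant $\beta_1>0$, let

$$
h(x)=2\|x_-\|-\beta_1(x_1+x_{d/2+1}),\qquad g(x)=2\|x_+\|.
$$

For every algorithm making at most $c(\varepsilon^{-1}+\sigma^2\varepsilon^{-3})$ calls, there is an oracle satisfying Assumption 2.1 on which the output is an $\varepsilon$-KKT point of (S) with probability at most $1/5$.

*Remark 3.2.* Adding $\|x\|^2$ to the loss only shifts $\nu$, so the bound also holds for strongly convex quadratic losses.

The instance can also be given the global bounds assumed by Li et al. Let $\Psi$ be a smooth radial map with bounded first and second derivatives that fixes the ball of radius $2$ and satisfies $2\le\|\Psi(x)\|\le3$ outside it. Compose the loss and the constraint with $\Psi$, and add $3(\|x\|-2)_+$ to $h$. The $\varepsilon$-KKT points do not change, and a stochastic gradient still costs one product. The objective is now bounded below, and their Assumptions 2.1, 2.2 and 3.1 hold with constants $\mathcal O(1+\sigma)$. Their constraint qualification holds wherever $1/2\le\|x\|\le2$.

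### 3.3 Upper Bounds

The lower bounds match the order of MoSSP-R. The next statement, a routine recursive-momentum estimate, shows that their dependence on $\sigma$ is tight as well.

**Proposition 3.1.** Let Assumption 2.1 hold, let $h,g$ be finite and convex, and let $0<\varepsilon\le\min\{1,\sigma^2\}$. Suppose the objective of (C) or (S) varies by at most $\Delta$ on the feasible set. Then a stochastic $\varepsilon$-KKT point can be found with $\mathcal O((1+\Delta)\sigma^2\varepsilon^{-3})$ calls and $q=4$.

In Theorems 3.1 and 3.2 we have $\Delta=\mathcal O(1)$. Both problems therefore have complexity $\Theta(\sigma^2\varepsilon^{-3})$ under (3.3) when $q\ge4$ and $\sigma^2\ge\varepsilon$. The loss and the sphere alone do not account for this exponent.

**Theorem 3.3.** Let Assumption 2.1 hold and let $0<\varepsilon\le1$. In every dimension, $\mathcal O((1+\sigma^2)\varepsilon^{-2})$ calls with $q=2$ suffice to find, with probability at least $4/5$, a unit vector $x$ and a scalar $\nu$ with $\|Ax-\nu x\|\le\varepsilon$.

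Such an $x$ is an $\varepsilon$-KKT point of (S) with $h=g=0$. Likewise, $(x,x)$ is a $\sqrt2\varepsilon$-KKT point of (C) with the signs and the regularizer removed.

## 4. Conclusion and Discussion

The $\varepsilon^{-3}$ order of MoSSP-R cannot be improved on nonnegative sparse CCA, or on DC-regularized quadratic problems over the sphere, by any method with the same oracle access. For general losses, constraints and DC structure leave the worst-case exponent unchanged. For quadratic losses at a fixed noise level, either sign constraints or a DC regularizer can cost a factor $1/\varepsilon$.

The lower bounds have three restrictions.

1. The sampled matrices have high rank, as when a sample is a block of data. We make no claim for rank-one samples.
2. A sample may be queried at many points at once but is never revisited. Whether the bound survives adaptive reuse of samples is open.
3. The dimension is a polynomial of large degree, which we have not optimized.

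## Appendix A. Proofs of the Lower Bounds

### A.1 Proof Sketch

**Step 1: Locating the KKT points (A.2–A.3).** At an approximate KKT point, the Gaussian part of $B$ acts on the hidden rungs almost as a multiple of the identity. It therefore shifts all their levels equally. Nonnegativity then forces the point to the top rung.

**Step 2: Limiting the information (A.4).** The answers are noisy linear combinations of the rungs. Once the coefficients are fixed, the labels are conditionally independent. Concentration is then strong enough for a union bound over all rounded coefficients.

**Step 3: Reductions (A.5–A.6).** An approximate KKT point of (C) or (S) yields a vector satisfying (3.2).

### A.2 Auxiliary Lemmas

The matrix $W=\chi W_0+10\gamma W_1$ is GOE and independent of the labels. Put
$$S=S_1\cup\dots\cup S_T,\qquad R=[n]\setminus S,\qquad \varrho=10^{-3}.$$
Throughout, $n\ge\gamma^{-30}$, and "with high probability" means with probability $1-o(1)$. For a fixed index set $I$ and $t>0$, we use the bound (Davidson and Szarek, 2001)

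$$
\mathbb P\big(\|W_{II}\|>2\sqrt{|I|/n}+t\big)\le2e^{-nt^2/4}. \tag{A.1}
$$

**Lemma A.1.** There is a numerical constant $\kappa\in(0,1)$ such that, with high probability:

- (a) $\|W\|,\|W_1\|\le3$;
- (b) $|\|\varphi_j\|^2-1|\le\gamma^2$ for all $j$, $|S|\le\gamma^6n$, and $\|W_{SS}\|\le\gamma^2$;
- (c) $\|W_{II}\|\le\varrho$ whenever $|I|\le2\kappa n$.

*Proof.* Part (a) follows from (A.1). The variable $\|\varphi_j\|^2$ has mean $1$ and variance at most $1/(\pi n)$, so Chebyshev's inequality and a union bound give the first claim of (b). Hence $|S|\le2T\pi n\le\gamma^6n$. Applying (A.1) with $t=\gamma^3$, conditionally on the labels, completes (b).

For (c), take $t=\varrho/2$ and a union bound over the at most $(e/2\kappa)^{2\kappa n}$ sets of size $\lfloor2\kappa n\rfloor$. This succeeds for small enough $\kappa$. ∎

Let $\psi(t)=\mathbb E(\zeta-t)_+>0$, where $\zeta\sim N(0,1)$.

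**Lemma A.2.** For each fixed $t\ge0$ there is $a(t)\in(0,1)$ such that, with high probability, every unit vector $x\in\mathbb R^n_+$ with $\langle\iota,x\rangle\le a(t)$ satisfies
$$\langle\iota,(Wx-t\iota)_+\rangle\ge\psi(t)/2.$$

*Proof.* Write $\psi=\psi(t)$ and $a=a(t)$. The function $Q(w)=\langle\iota,(w-t\iota)_+\rangle$ is convex and $1$-Lipschitz. For a fixed unit vector $x$, we have $Wx\sim N(0,(I+xx^\top)/n)$. Jensen's inequality gives $\mathbb EQ(Wx)\ge\psi$, and Gaussian concentration gives
$$\mathbb P\big(Q(Wx)<3\psi/4\big)\le e^{-n\psi^2/64}.$$

The unit vectors with at most $an$ nonzero entries have a $(\psi/24)$-net of size at most $(72e/(a\psi))^{an}$. Choose $a$ so small that this is at most $e^{n\psi^2/128}$ and that $2\sqrt a\le\psi/24$. With high probability, $Q(Wx)\ge3\psi/4$ on the whole net.

Now let $x\ge0$ be a unit vector with $\|x\|_1\le a\sqrt n$. At most $an$ of its entries exceed $n^{-1/2}$, and the others have squared norm at most $a$. So $x$ is within $2\sqrt a+\psi/24\le\psi/12$ of the net. The claim follows from $\|W\|\le3$. ∎

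We can now fix the constants of the construction:

$$
b(t)=\min\Big\{a(t),\frac{\psi(t)}{16}\Big\},\quad t_1=\frac3{\sqrt\kappa},\quad K=\frac{t_1+21}{b(t_1)},\quad \bar\tau=K+2L,\quad t_2=2\bar\tau.
$$

Let $\mathcal Z$ be the compact set of $z\in\mathbb R^R$ with $\|z\|\le2$ and at most $\kappa n$ nonzero entries. For $y\in\mathbb R^S$ define

$$
\Gamma(z;y,\nu,\tau)=\big\|\nu z-(W_{RR}z+W_{RS}y-\tau\iota_R)_+\big\|.
$$

**Lemma A.3.** With high probability, the following holds for all $\|y\|\le1$, $\nu\in[1/50,4]$, $\tau\in[0,\bar\tau]$, $z\in\mathcal Z$ and $\delta\ge\gamma^2$. If $\Gamma(z;y,\nu,\tau)\le\delta$ and $\|z\|\le\|y\|+\delta$, then
$$W_{SR}z=\omega y+\mathcal O(\delta)\quad\text{for some }\omega\in[-\varrho,\varrho].$$

*Proof.* Condition on labels with $|S|\le\gamma^6n$. Take $\gamma^2$-nets for $y$, $\nu$ and $\tau$. Their product has $\mathcal O(\gamma^{-4})(3/\gamma^2)^{\gamma^6n}$ points. For each net point $(\tilde y,\tilde\nu,\tilde\tau)$, let $z^*$ minimize $\Gamma(\cdot\,;\tilde y,\tilde\nu,\tilde\tau)$ over $\mathcal Z$, chosen as a measurable function of $(W_{RR},W_{RS}\tilde y)$.

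Let $\Pi$ be the projection of $\mathbb R^S$ onto $\tilde y^\perp$. The matrix $W_{RS}\Pi$ is independent of $(W_{RR},W_{RS}\tilde y)$. Given that pair, $\Pi W_{SR}z^*\sim N(0,\|z^*\|^2\Pi/n)$. Hence

$$
\|\Pi W_{SR}z^*\|\le2\big(\sqrt{|S|/n}+\gamma^2\big)\le4\gamma^2 \tag{A.2}
$$

except with probability $e^{-\gamma^4n/2}$. With high probability, (A.2) holds at all net points and the conclusions of Lemma A.1 hold. We work on this event.

Given $(z,y,\nu,\tau)$ as in the statement, take the nearest net point. There $z$ has residual $\Gamma=\mathcal O(\delta)$, and hence so does the minimizer $z^*$. Restrict both residual vectors to the union $I$ of the two supports. Since the positive part is $1$-Lipschitz,

$$
\tilde\nu\|z-z^*\|\le\|W_{II}\|\,\|z-z^*\|+\mathcal O(\delta)\le\varrho\|z-z^*\|+\mathcal O(\delta).
$$

Thus $z=z^*+\mathcal O(\delta)$.

Let $\omega'\tilde y$ be the projection of $W_{SR}z^*$ onto the span of $\tilde y$. By (A.2), $W_{SR}z=\omega'\tilde y+\mathcal O(\delta)$. Lemma A.1(c), applied to $S\cup\operatorname{supp}z^*$, gives
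$$\|\omega'\tilde y\|\le\varrho\|z^*\|\le\varrho\|\tilde y\|+\mathcal O(\delta).$$
Clipping $\omega'$ to $[-\varrho,\varrho]$ and then replacing $\tilde y$ by $y$ therefore costs only $\mathcal O(\delta)$. ∎

### A.3 Proof of Lemma 3.1

Assume the conclusions of Lemmas A.1 and A.3, and those of Lemma A.2 for $t_1$ and $t_2$. Put $\delta=c_0\gamma$. We first choose $c_0$ small and then take $\gamma\le c_0$ small, so that $\gamma^2\le\delta$. No hidden constant below depends on $c_0$.

With $\varphi_0=e_0$, let

$$
P=\sum_{j=0}^T\theta_j\varphi_j\varphi_j^\top+\gamma\sum_{j=0}^{T-1}(\varphi_j\varphi_{j+1}^\top+\varphi_{j+1}\varphi_j^\top).
$$

This matrix is entrywise nonnegative, is supported on $\{0\}\cup S$, and has norm at most $1/2$. Also
$$B=P+W-K\iota\iota^\top+\gamma(e_0\iota^\top+\iota e_0^\top).$$
The norm bounds in the lemma follow from this and Lemma A.1.

Let $\bar x=(x_0,x)$ satisfy (3.2). Set $m=\langle\iota,x\rangle\in[0,1]$ and $\tau=Km+\Lambda-\gamma x_0\in[-\gamma,\bar\tau]$. Then (3.2) says that, for some $r$ with $\|r\|\le\delta$,

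$$
P\bar x+Wx-\tau\iota+(\gamma m+\beta)e_0-r\le\nu\bar x,\qquad\text{with equality on }\operatorname{supp}\bar x. \tag{A.3}
$$

The inner product with $\bar x$ gives $\nu\le\frac12+3+2\gamma+\beta+\delta\le4$.

**Step 1: $\|x\|\ge\gamma/20$.** Take the inner product of (A.3) with $\varphi_1/\|\varphi_1\|\ge0$. We have $\langle\varphi_1,P\bar x\rangle\ge\gamma\|\varphi_1\|^2x_0$ and $\|\iota_S\|\le\gamma^3$. Therefore
$$\gamma x_0\le7\|x\|+\mathcal O(\delta).$$
If $\|x\|<\gamma/20$, then $x_0\ge1/2$, and this inequality fails for small $c_0$.

**Step 2: $\tau>t_1\|x\|$ and $\nu\ge1/50$.** We claim that, for $t\in\{t_1,t_2\}$,

$$
\tau\le t\|x\|\quad\Longrightarrow\quad m\ge b(t)\|x\|. \tag{A.4}
$$

Suppose $\tau\le t\|x\|$. Since $P\bar x\ge0$, the rows of (A.3) in $[n]$ give $(Wx-t\|x\|\iota)_+\le4x+|r|$. If also $m<b(t)\|x\|$, then Lemma A.2 and Step 1 give

$$
\tfrac12\psi(t)\|x\|\le4m+\delta\le\big(\tfrac14\psi(t)+20c_0\big)\|x\|.
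$$

This is false for small $c_0$, which proves (A.4).

If $\tau\le t_1\|x\|$, then (A.4) and Step 1 give $\tau\ge Kb(t_1)\|x\|-\gamma\ge(t_1+1)\|x\|$, a contradiction. So $\tau>t_1\|x\|$.

Row $0$ of (A.3) gives $(\theta_0-\nu)x_0+\gamma m\le\delta$. If $\|x\|\ge1/2$, then $\tau\le t_2\|x\|$, so $\gamma m\ge\gamma b(t_2)/2>\delta$ and $\nu>\theta_0$. Otherwise $x_0\ge1/2$ and $\nu\ge\theta_0-2\delta$. In both cases $\nu\ge1/50$.

**Step 3: The Gaussian matrix acts as a scalar on $S$.** Write $y=x_S$ and define $z=\nu^{-1}\big((Wx)_R-\tau\iota_R\big)_+$. Since $\nu>0$, (A.3) gives $\nu x_R=((Wx)_R-\tau\iota_R-r_R)_+$. Hence
$$x_R=z+\mathcal O(\delta),\qquad \Gamma(z;y,\nu,\tau)=\mathcal O(\delta).$$

The support $I$ of $z$ has at most $n\|Wx\|^2/\tau^2\le9n/t_1^2=\kappa n$ elements, so $z\in\mathcal Z$. Since $\tau>0$, Lemma A.1(c) gives

$$
\nu\|z\|\le\|(Wx)_I\|\le\varrho(\|z\|+\|y\|)+\mathcal O(\delta).
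$$

Thus $\|z\|\le\|y\|/19+\mathcal O(\delta)$, and in particular $\|x_R\|\le1/10$. Lemma A.3, used with a constant multiple of $\delta$, and the bound $\|W_{SS}\|\le\gamma^2$ now give

$$
(Wx)_S=\omega y+\mathcal O(\delta),\qquad|\omega|\le\varrho. \tag{A.5}
$$

**Step 4: The point sits at the top rung.** Put $\tilde x=(x_0,y)$. By (A.3), (A.5) and $\|\iota_S\|\le\gamma^3$, the vector

$$
w=P\tilde x+(\gamma m+\beta)e_0+\omega y-\nu\tilde x\in\mathbb R^{\{0\}\cup S}
$$

is within $\mathcal O(\delta)$ of $\mathcal N(\tilde x)$. Wherever $\tilde x_i=0$, we have $w_i\ge0$. So this distance equals $\|w\|$, and $w=\mathcal O(\delta)$.

The vectors $\hat\varphi_j=\varphi_j/\|\varphi_j\|$ are orthonormal, and substituting them for $\varphi_j$ changes $P$ by $\mathcal O(\gamma^2)$ in norm. Put $a_j=\langle\hat\varphi_j,\bar x\rangle\ge0$. Since $\nu-\omega\ge1/100$, the component of $y$ orthogonal to all $\hat\varphi_j$ is $\mathcal O(\delta)$. Consequently $0.98\le\sum_{j=0}^Ta_j^2\le1$.

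Let $\theta'_0=\theta_0$ and $\theta'_j=\theta_j+\omega$ for $j\ge1$. With $a_{-1}=m$ and $a_{T+1}=0$, the components of $w$ along the rungs give

$$
(\theta'_j-\nu)a_j+\gamma(a_{j-1}+a_{j+1})+\beta\,\mathbf 1_{\{j=0\}}=r'_j\quad(0\le j\le T),\qquad\|r'\|=\mathcal O(\delta).
$$

Fix $0\le j<T$. There are three cases.

- If $\theta'_{j+1}\ge\nu$, all terms on the left of equation $j+1$ are nonnegative. Hence $\gamma a_j\le|r'_{j+1}|$.
- If $\theta'_{j+1}<\nu$ and $j\ge1$, equation $j$ gives $10\gamma a_j\le\gamma(a_{j-1}+a_{j+1})+|r'_j|$.
- If $\theta'_1<\nu$ and $j=0$, then $\nu-\theta_0\ge0.024$. Equation $0$ gives $0.024\,a_0\le10^{-3}+\mathcal O(\gamma)$.

It follows that $a_0\le1/20$, and that

$$
a_j\le\frac{a_{j-1}+a_{j+1}}{10}+\frac{|r'_j|+|r'_{j+1}|}{\gamma}\qquad(1\le j<T).
$$

So $\|(a_1,\dots,a_{T-1})\|\le1/5+\mathcal O(c_0)\le1/4$. Therefore $a_T^2\ge0.98-\frac1{400}-\frac1{16}>0.91$, and $\langle\varphi_T,\bar x\rangle\ge0.9$. ∎

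### A.4 Proof of Lemma 3.2

Say that a call is *lucky* if $\xi=1$. By Markov's inequality, fewer than $T/2$ calls are lucky with probability at least $0.9$. Fix such a sequence $\xi_1,\dots,\xi_N$.

We give the algorithm more information. It is told $S_1$, and hence $H$. It receives $B_0v$ for every query $v$, and also $B_1v$ in lucky calls. Coordinate $0$ can now be ignored.

Apply Gram–Schmidt separately for $b=0$ and $b=1$, padding if necessary. We may then assume that all vectors submitted to $B_b$ are orthonormal, with exactly $q$ in each call that uses $B_b$. Enumerate these queries as $v_1,\dots,v_M$, where $M\le2qN$, and let $v_s$ go to $B_{b(s)}$.

**Step 1: Reduction to fresh noise.** Write $B_b=W_b+\Phi D_b\Phi^\top$, where $\Phi=[\varphi_1,\dots,\varphi_T]$ and $D_b$ is a known $T\times T$ matrix. Let $v$ be a new query to $B_b$. Let $V$ have the earlier queries to $B_b$ as its columns, and put $\Pi=I-VV^\top$.

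The component $VV^\top B_bv=V(B_bV)^\top v$ is already known. Given the labels and the past, $\Pi W_b\Pi$ is distributed as the compression of a fresh GOE matrix. This follows by induction from orthogonal invariance and the independence of the entries, as in Simchowitz et al. (2018). Hence $\Pi W_bv\sim N(0,(\Pi+vv^\top)/n)$.

It follows that the algorithm can simulate the $s$-th answer from

$$
Y_s=\Phi c_s+n^{-1/2}g_s,\qquad c_s=D_{b(s)}\Phi^\top v_s,
$$

where the $g_s\sim N(0,I_n)$ are independent. It uses $\Pi Y_s+n^{-1/2}\zeta_sv_s$ in place of $\Pi B_{b(s)}v_s$, with private $\zeta_s\sim N(0,1)$. So it suffices to treat algorithms that observe the $Y_s$. We fix all their private randomness.

**Step 2: Rounding.** Let the oracle round each entry of $c_s$ toward zero to a multiple of $1/n$. This moves the mean of $Y_s$ by at most $1/(n\sqrt\pi)$. By the chain rule, the Kullback–Leibler divergence between the two joint laws of labels and answers is at most $M/(2\pi n)$. By Pinsker's inequality, their total variation distance is $o(1)$.

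We analyze the rounded run. Since $|c_{sj}|\le\pi^{-1/2}\le n$, its coefficient array lies in a fixed set $\mathcal C$ of size at most $(3n^2)^{MT}$.

**Step 3: A fixed array.** For $C\in\mathcal C$, consider the *scripted run* in which the $s$-th answer is $\Phi C_s+n^{-1/2}g_s$, whatever the query. All scripted runs and the rounded run use the same labels and the same $g_s$.

For $0\le t\le N$, let $s(t)$ be the number of answers in the first $t$ calls. Let $\mathcal V_t$ be the span of all vectors submitted in calls $1,\dots,t+1$, where the output counts as call $N+1$. Its dimension is at most $M'=3qN$. We claim that, with probability $1-o(1)$, for all $C\in\mathcal C$, all $t$ and all $j\ge2$, the scripted run satisfies

$$
\sum_{s\le s(t)}C_{sj}^2\le\pi\quad\Longrightarrow\quad\|\operatorname{Proj}_{\mathcal V_t}\varphi_j\|\le4\sqrt\pi. \tag{A.6}
$$

Fix $C,t,j$ satisfying the hypothesis. Let $\mathcal F$ be generated by $S_1$ and the first $s(t)$ answers. Then $\mathcal V_t$ is $\mathcal F$-measurable.

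Put $X_i=\sqrt n\,(Y_{s,i})_{s\le s(t)}$. Because $C$ is fixed, the pairs $(\ell_i,X_i)$ are i.i.d., so the labels are independent given $\mathcal F$. Given $\ell_i=l$, we have $X_i\sim N(\mu_l,I)$, where $\mu_0=0$ and $\mu_l=\pi^{-1/2}(C_{sl})_{s\le s(t)}$. In particular $\|\mu_j\|\le1$.

Keeping only label $0$ in the denominator of Bayes' formula gives

$$
w_i:=\mathbb P(\ell_i=j\mid\mathcal F)\le2\pi\exp\big(\langle\mu_j,X_i\rangle-\|\mu_j\|^2/2\big).
$$

Therefore
$$\mathbb E[w_i^2]=\mathbb E[\mathbf 1_{\{\ell_i=j\}}w_i]\le2\pi^2e^{\|\mu_j\|^2}\le6\pi^2.$$
The $w_i$ are i.i.d. in $[0,1]$. By Hoeffding's inequality, except with probability $e^{-\pi^4n}$,

$$
\|\mathbb E[\varphi_j\mid\mathcal F]\|^2=\frac1{\pi n}\sum_iw_i^2\le9\pi.
$$

For an $\mathcal F$-measurable unit vector $v$, Hoeffding's inequality applied conditionally on $\mathcal F$ gives

$$
\mathbb P\Big(\big|\langle v,\varphi_j-\mathbb E[\varphi_j\mid\mathcal F]\rangle\big|>\sqrt{\pi/M'}\Big)\le2e^{-2\pi^2n/M'}.
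$$

Apply this to a measurable orthonormal basis of $\mathcal V_t$. Outside the exceptional events, $\|\operatorname{Proj}_{\mathcal V_t}\varphi_j\|\le3\sqrt\pi+\sqrt\pi$. The total failure probability is at most

$$
(3n^2)^{MT}(N+1)T\big(e^{-\pi^4n}+2M'e^{-2\pi^2n/M'}\big).
$$

This is $o(1)$, because $\pi=\gamma^7$, $T\le1/\gamma$ and $n\ge(qN/\gamma)^{30}$. The claim follows.

**Step 4: One rung per lucky call.** The rounded run coincides with the scripted run for its own realized array $C$. So (A.6) applies to it.

Let $k_t$ be one plus the number of lucky calls among the first $t$. We prove by induction on $t$ that

$$
\|\operatorname{Proj}_{\mathcal V_t}\varphi_j\|\le4\sqrt\pi\qquad\text{for all }j>k_t. \tag{A.7}
$$

For $t=0$, the sum in (A.6) is empty. Now let $t\ge1$ and $j>k_t$. We bound the two parts of $\sum_{s\le s(t)}C_{sj}^2$.

- The queries made so far to $B_0$ are orthonormal and lie in $\mathcal V_{t-1}$. By induction they contribute at most $(\theta_j/\chi)^2\cdot16\pi\le0.32\pi$.
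- If there has been a lucky call, let $t'\le t$ be the last one. The queries to $B_1$ are orthonormal and lie in $\mathcal V_{t'-1}$, and $j-1>k_t-1=k_{t'-1}$. With $\varphi_{T+1}=0$, they contribute at most
$$\tfrac1{100}\|\operatorname{Proj}_{\mathcal V_{t'-1}}(\varphi_{j-1}+\varphi_{j+1})\|^2\le0.64\pi.$$

The sum is at most $\pi$, so (A.6) gives (A.7). Finally, $k_N<T$ and the outputs lie in $\mathcal V_N$. ∎

### A.5 Proof of Theorem 3.1

Let $\gamma=C_1\varepsilon$, with a numerical constant $C_1\ge1$ chosen below. Take $p=\gamma^2/(\gamma^2+\sigma^2)$ in (3.1), and set

$$
A'_\xi=\frac34I+\frac{B_\xi}{8L},\qquad A'=\mathbb E_\xi[A'_\xi].
$$

Call an instance *good* if the conclusions of Lemma 3.1 hold. For a good instance, $\frac58I\preceq A'\preceq\frac78I$ and

$$
\mathbb E\|(A'_\xi-A')x\|^2\le\frac{1-p}{p}\Big(\frac{5\gamma}{L}\Big)^2\|x\|^2\le\sigma^2\|x\|^2.
$$

So Assumption 2.1 holds. Take $n=d-1$ and $A_\xi=A'_\xi$. Let $x=(u,v)$ be an $\varepsilon$-KKT point of (C) for a good instance. No hidden constant in Steps 1 and 2 depends on $C_1$.

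**Step 1: Restoring feasibility.** Define $x'=(u',v')$ by $x'_i=x_i$ if $x_i>\eta_i$, and $x'_i=0$ otherwise. Then $x'\ge0$ and $\|x-x'\|\le\varepsilon$.

On $\operatorname{supp}x'$ we have $(s_h)_i=\lambda$, and the restriction of $\eta$ has norm at most $\varepsilon$. Elsewhere $(s_h)_i-\eta_i\le\lambda$. So $s_h-\eta-\lambda\mathbf 1$ is within $\varepsilon$ of $\mathcal N(x')$.

Since $\|y\|\le2$, we also have $\|s_g\|\le\varepsilon$. Thus $Av-\nu_1u-\lambda\mathbf 1$ is within $\mathcal O(\varepsilon)$ of $\mathcal N(u')$. The inner product with $u'$ shows $\nu_1=\mathcal O(1)$, and likewise $\nu_2=\mathcal O(1)$. For the unit vectors $\hat u=u'/\|u'\|$ and $\hat v=v'/\|v'\|$, we obtain

$$
A\hat v-\nu_1\hat u-\lambda\mathbf 1=n_1+\mathcal O(\varepsilon),\qquad A\hat u-\nu_2\hat v-\lambda\mathbf 1=n_2+\mathcal O(\varepsilon), \tag{A.8}
$$

with $n_1\in\mathcal N(\hat u)$ and $n_2\in\mathcal N(\hat v)$.

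**Step 2: The two blocks agree.** Since $\langle\hat u,\hat v\rangle\ge0$, we have $\hat u^\top A\hat v\ge-1/8$. Also $\lambda\sqrt d\le1/4$. Taking inner products in (A.8) gives $\nu_1,\nu_2\ge-3/8-\mathcal O(\varepsilon)$.

Subtract the two equations in (A.8) and take the inner product with $\hat u-\hat v$. We have

$$
\langle n_1-n_2,\hat u-\hat v\rangle\ge0,\qquad\langle\nu_1\hat u-\nu_2\hat v,\hat u-\hat v\rangle=\tfrac{\nu_1+\nu_2}2\|\hat u-\hat v\|^2.
$$

Therefore $\big(\frac58-\frac38-\mathcal O(\varepsilon)\big)\|\hat u-\hat v\|^2\le\mathcal O(\varepsilon)\|\hat u-\hat v\|$, and $\hat v=\hat u+\mathcal O(\varepsilon)$.

Multiply the first equation of (A.8) by $8L$. The term $\lambda$ in coordinate $0$ is at most $\varepsilon$. So $\hat u$ satisfies (3.2) with $\beta=0$, $\Lambda=8L\lambda\sqrt n\le2L$, and right-hand side $\mathcal O(\varepsilon)$. Choose $C_1$ so that this right-hand side is at most $c_0\gamma$. Lemma 3.1 then gives $\langle\varphi_T,u\rangle\ge0.9-\mathcal O(\varepsilon)\ge1/3$.

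**Step 3: Counting calls.** Let

$$
N=\Big\lfloor\frac T{20p}\Big\rfloor=\Theta(\varepsilon^{-1}+\sigma^2\varepsilon^{-3}).
$$

For a large enough $C$, (3.3) gives $n\ge(2qN/\gamma)^{30}$. Apply Lemma 3.2 with batch size $2q$. An algorithm making at most $N$ calls outputs $u$ with $\|u\|\le2$ and $|\langle\varphi_T,u\rangle|\ge1/3$ with probability at most $0.1+o(1)$.

The instance is good with probability $1-o(1)$. Hence, for small $\varepsilon_0$, there is a good instance on which the algorithm succeeds with probability at most $1/5$. ∎

### A.6 Proof of Theorem 3.2

Let $n=d/2-1$, and take $A'_\xi$ as in A.5. Set

$$
A_\xi=\begin{pmatrix}A'_\xi&0\\0&-A'_\xi\end{pmatrix},\qquad\beta_1=\frac{10^{-3}}{16L},\qquad\bar b=\beta_1(e_0,e_0).
$$

Then $h(x)=2\|x_-\|-\langle\bar b,x\rangle$, and Assumption 2.1 holds for good instances.

Let $x$ be an $\varepsilon$-KKT point for a good instance, with auxiliary point $y$. Write $s=s_h+\bar b$, which is a subgradient of $2\|(\cdot)_-\|$ at $x$. Then

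$$
\nu x+s-s_g=Ax+\bar b+\mathcal O(\varepsilon). \tag{A.9}
$$

The right-hand side has norm at most $1$, and $\|s\|,\|s_g\|\le2$. Hence $\nu=\mathcal O(1)$.

**Step 1: Either $x\ge0$ or $y\le0$.** Otherwise $s=-2x_-/\|x_-\|$ and $s_g=2y_+/\|y_+\|$, so $\langle s,s_g\rangle\le0$.

If $\nu\ge0$, the left side of (A.9) has inner product at least $2$ with the unit vector $s/2$. If $\nu<0$, its inner product with $-s_g/2$ is at least $2-|\nu|\varepsilon$, because $\langle s_g/2,x\rangle\ge-\varepsilon$. Both cases contradict the bound $1$.

**Step 2: A nonnegative KKT point.** If $x\ge0$, put $z=x/\|x\|$. Then $s\in\mathcal N(z)$ and $s_g=2z+\mathcal O(\varepsilon)$, so

$$
Az+\bar b-(\nu-2)z=s+\mathcal O(\varepsilon).
$$

If $y\le0$, put $z=-y/\|y\|$. Then $x=-z+\mathcal O(\varepsilon)$, $s=-2z+\mathcal O(\varepsilon)$ and $-s_g\in\mathcal N(z)$, so

$$
-Az+\bar b+(\nu+2)z=-s_g+\mathcal O(\varepsilon).
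$$

Exchanging the two blocks turns $-A$ into $A$ and fixes $\bar b$. In either case we can therefore name the blocks of $z$ as $z^1,z^2$ so that, for some $\nu'$,

$$
\operatorname{dist}\big(A'z^1+\beta_1e_0-\nu'z^1,\mathcal N(z^1)\big)=\mathcal O(\varepsilon),\qquad
\operatorname{dist}\big(-A'z^2+\beta_1e_0-\nu'z^2,\mathcal N(z^2)\big)=\mathcal O(\varepsilon).
$$

**Step 3: Conclusion.** Row $0$ of $A'$ is nonnegative. The first relation thus gives $\beta_1-\nu'z^1_0\le\mathcal O(\varepsilon)$, so $\nu'>0$.

The inner product of the second relation with $z^2$ gives $\frac58\|z^2\|^2\le(\beta_1+\mathcal O(\varepsilon))\|z^2\|$. Hence $\|z^2\|\le1/2\le\|z^1\|$.

Multiply the first relation by $8L/\|z^1\|$. For large enough $C_1$, the vector $z^1/\|z^1\|$ satisfies (3.2) with $\Lambda=0$ and $\beta=8L\beta_1/\|z^1\|\le10^{-3}$. By Lemma 3.1, one of the two blocks $x^i$ of $x$ has $|\langle\varphi_T,x^i\rangle|\ge0.45-\mathcal O(\varepsilon)\ge1/3$.

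A call to $A_\xi$ is simulated by one call to $B_\xi$ with $2q$ vectors. Step 3 of A.5, with both blocks of $x$ as outputs, completes the proof. ∎

## Appendix B. Proofs of the Upper Bounds

### B.1 Proof of Proposition 3.1

We use the estimator of Cutkosky and Orabona (2019). In both problems the loss is $f(x)=-\frac12x^\top\tilde Ax$, where $\tilde A_\xi$ is $A_\xi$ or $\begin{pmatrix}0&A_\xi\\A_\xi&0\end{pmatrix}$ and satisfies Assumption 2.1. On the feasible set $\mathcal X$ we have $\|x\|^2\le2$. Set

$$
\mu=\frac{\varepsilon}{8\sigma^2}\le\frac18,\qquad\alpha=32\sigma^2\mu^2=\frac{\varepsilon^2}{2\sigma^2}\le\frac12,\qquad N=\Big\lceil\frac{(1+\Delta)\sigma^2}{\varepsilon^3}\Big\rceil.
$$

Start from $x^0\in\mathcal X$, and let $D^0$ be the average of $\lceil2\sigma^2/\varepsilon^2\rceil$ stochastic gradients at $x^0$. With $s_g^k\in\partial g(x^k)$, iterate

$$
\begin{aligned}
x^{k+1}&\in\operatorname*{argmin}_{x\in\mathcal X}\Big\{\langle D^k-s_g^k,x\rangle+h(x)+\frac1{2\mu}\|x-x^k\|^2\Big\},\\
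D^{k+1}&=(1-\alpha)D^k-\tilde A_{\xi_{k+1}}\big(x^{k+1}-(1-\alpha)x^k\big).
\end{aligned}
$$

Put $e^k=D^k-\nabla f(x^k)$, $\delta^k=x^{k+1}-x^k$ and $F=f+h-g$. Compare $x^{k+1}$ with $x^k$ in the subproblem, and use the smoothness of $f$, the convexity of $g$ and Young's inequality. This gives

$$
F(x^{k+1})\le F(x^k)+\mu\|e^k\|^2-\frac{\|\delta^k\|^2}{8\mu}.
$$

Unbiasedness and Assumption 2.1 give

$$
\mathbb E\|e^{k+1}\|^2\le(1-\alpha)\mathbb E\|e^k\|^2+2\sigma^2\mathbb E\|\delta^k\|^2+4\alpha^2\sigma^2.
$$

Let $\mathcal E$ and $\mathcal D$ be the averages of $\mathbb E\|e^k\|^2$ and $\mu^{-2}\mathbb E\|\delta^k\|^2$ over $0\le k<N$. Summing the two inequalities yields

$$
\mathcal D\le\frac{8\Delta}{\mu N}+8\mathcal E,\qquad\mathcal E\le\frac{\varepsilon^2}{\alpha N}+\frac{\mathcal D}{16}+4\alpha\sigma^2.
$$

Hence $\mathcal D+\mathcal E=\mathcal O(\varepsilon^2)$.

The gradients of the active constraints are linearly independent on $\mathcal X$, so the subproblem has KKT multipliers. Use these multipliers and $y=x^k$ in Definition 2.1. The first residual at $x^{k+1}$ is at most $\|e^k\|+(1+\mu^{-1})\|\delta^k\|$, the second is $\|\delta^k\|$, and the others vanish. Output $x^{k+1}$ for a uniformly random $k<N$, and rescale $\varepsilon$ by a constant. ∎

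### B.2 Proof of Theorem 3.3

We halve the residual repeatedly by averaging a noisy Schrödinger evolution. The noiseless form of this spectral filter is classical (Neuhauser, 1990).

**Lemma B.1.** Let $x$ be a real unit vector with $\|(A-\nu I)x\|\le\delta\le1$, and let $0<\varsigma\le1/2$. With $\mathcal O((1+\sigma^2)\delta^{-2}\log^2(2/\varsigma))$ calls, one can find a real unit vector $x'$ and a scalar $\nu'$ such that $\|(A-\nu'I)x'\|\le\delta/2$ with probability at least $1-\varsigma$.

*Proof.* Let $J=192^2$ and $\rho=\delta/J$. The spectral measure of $x$ gives mass at least $3/4$ to $[\nu-2\delta,\nu+2\delta]$. Split this interval into $2J$ intervals of half-width $\rho$. One of them, the *heavy* interval, has mass at least $3/(8J)$.

Every midpoint $\nu'$ satisfies $|\nu'|\le4$. For each midpoint, run the complex iteration

$$
y_0=x,\qquad y_{k+1}=y_k+\mathrm i\eta(A_{\xi_k}-\nu'I)y_k,\qquad\bar y=\frac1N\sum_{k<N}y_k,
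$$

where $N=\lceil J^2(25+\sigma^2)/\rho^2\rceil$ and $\eta=1/(2\rho N)$. Each step is one call with $q=2$.

For every complex vector $y$,
$$\|(I+\mathrm i\eta(A-\nu'I))y\|^2=\|y\|^2+\eta^2\|(A-\nu'I)y\|^2.$$
So for $k\le N$ we have $\|\mathbb Ey_k\|\ge1$ and

$$
\mathbb E\|y_k\|^2\le\big(1+\eta^2(25+\sigma^2)\big)^N\le1+J^{-2}.
$$

It follows that $\mathbb E\|\bar y-\mathbb E\bar y\|^2\le J^{-2}$. Summing the recursion gives

$$
\mathrm i(A-\nu'I)\bar y=\frac{y_N-y_0}{\eta N}-\frac{\mathrm i}N\sum_{k<N}(A_{\xi_k}-A)y_k.
$$

The last sum is a martingale. Hence the root mean square of $\|(A-\nu'I)\bar y\|$ is at most $2(1+\sqrt2)\rho+\sigma\sqrt{2/N}\le6\rho$.

Now let $\nu'$ be the midpoint of the heavy interval. For $|t|\le\rho$ and $k\le N$, the number $(1+\mathrm i\eta t)^k$ has modulus at least $1$ and argument at most $1/2$ in absolute value. Therefore

$$
\|\operatorname{Re}\mathbb E\bar y\|\ge\cos(1/2)\sqrt{\frac3{8J}}\ge\frac1{2\sqrt J}.
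$$

By Markov's inequality, with probability at least $1/2$ both $\|\bar y-\mathbb E\bar y\|\le2/J$ and $\|(A-\nu'I)\bar y\|\le12\rho$. On this event $\|\operatorname{Re}\bar y\|\ge1/(4\sqrt J)$. The candidate $x'=\operatorname{Re}\bar y/\|\operatorname{Re}\bar y\|$ then has residual at most $48\rho\sqrt J=\delta/4$.

Repeat the run $\mathcal O(\log(2/\varsigma))$ times for each midpoint, discarding runs with $\operatorname{Re}\bar y=0$. Except with probability $\varsigma/2$, some candidate has residual at most $\delta/4$.

To select one, estimate each residual by the norm of an average of $\mathcal O(1+\sigma^2/\delta^2)$ samples of $(A_\xi-\nu'I)x'$. Take the median of $\mathcal O(\log(2/\varsigma))$ such estimates. Except with probability $\varsigma/2$, all the medians are accurate to $\delta/8$. The candidate with the smallest median then has residual at most $\delta/2$. ∎

To prove the theorem, start from any unit vector with $\nu=0$ and $\delta=1$. Apply Lemma B.1 $\lceil\log_2(1/\varepsilon)\rceil$ times, using $\varsigma=2^{-i}/5$ in the $i$-th stage from the end. The total failure probability is at most $1/5$, and the number of calls is

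$$
\mathcal O\Big((1+\sigma^2)\varepsilon^{-2}\sum_{i\ge1}i^24^{-i}\Big)=\mathcal O\big((1+\sigma^2)\varepsilon^{-2}\big).\qquad∎
$$
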